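\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Price of Simple Devices in Ambiguous Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much of the concavified value of ambiguous persuasion \citep{cheng2021} can be obtained with restricted devices. States and messages are finite, both players are maxmin, and the receiver updates prior by prior. With $d+1$ experiments whose message probabilities differ by a factor of at most $k$, the optimal value is a concavification that depends only on $b=dk$. For nonnegative sender payoffs and at least three states, the worst-case ratio of this value to the unrestricted one is exactly $b\rho/(1+b\rho)$, where $\rho$ is the smallest prior probability. The unrestricted value need not be attained by any device. Moreover, it is NP-hard to decide whether two experiments with the same message probabilities can beat Bayesian persuasion.
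\end{abstract}

\section{Introduction}

In the persuasion game of \citet*{bll2019} (BLL), the sender commits to a set of experiments, called an ambiguous device, and neither player knows which of them generates the message. Both players have maxmin preferences \citep{gs1989}, and the receiver applies Bayes' rule to every experiment in the set \citep{pires2002}. For finitely many states, \citet{cheng2021} expresses the sender's value as a concave closure $\hat v(p_0)$, as \citet{kg2011} do for a single experiment. He builds his devices in two steps. The first is a \textit{simple} device, whose experiments all have the same distribution of messages. The second dilates the sets of posteriors, and in general makes the message probabilities ambiguous too.

This note asks whether the second step can be dropped, and at what price. There is a reason to want to drop it. When experiments disagree about the probability of a message, the message is evidence about which one is in use. \citet{cheng2022} shows, in an example of BLL, that their scheme does worse than Bayesian persuasion once the receiver gives any weight to this evidence through relative maximum likelihood updating. A simple device still beats Bayesian persuasion in that example. This leaves open what simple devices can achieve in general.

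I show that simple devices approach $\hat v(p_0)$ in every game, and I find the exact worst-case rate. Suppose the sender may use $d+1$ experiments whose message probabilities differ by a factor of at most $k$. Her optimal value is again a concave closure, and it depends on $d$ and $k$ only through $b=dk$. If her payoffs are nonnegative, she keeps at least the share $b\rho/(1+b\rho)$ of $\hat v(p_0)$, where $\rho$ is the smallest prior probability. For every $b\ge1$ and every prior on three or more states, I construct games showing that this share cannot be improved. I also find the sharp share for two states. Finally, the constrained problem is NP-hard, already for a simple device with two experiments, although Bayesian persuasion in a finite game is a linear program \citep[see][]{dx2016}.

The bounds come from a refinement of Cheng's \textit{verifiable Bayes plausibility}. His condition asks that one posterior can be selected from each set so that the selections average to the prior. I show that the selected posteriors must lie at a definite depth inside their sets. The depth is governed by $k$ and by the asymmetry of the device as a convex set. In particular, his Proposition 3.5 needs an interiority condition, and his Theorem 2.1 should be read as a statement about a supremum.

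The hedging of the sender with synonymous messages is due to BLL, and permuting the labels of such messages is the method of \citet{cheng2021}. The measure of asymmetry is Minkowski's. The hardness proof adapts an encoding of \citet{pv1991} and \citet{matsui1996}. All results here concern BLL's receiver. For a dynamically consistent receiver, see \citet{cheng2020} and \citet*{ckmr2024}.

Section \ref{results} states the results. Section \ref{construction} derives the constrained concavification, and Section \ref{worst} proves the lower bounds.

\section{The Main Results}\label{results}

\subsection{Setup}

The state space $\Omega$ has $n\ge2$ elements. The common prior $p_0$ has full support, and $\rho=\min_\omega p_0(\omega)$. Actions form a compact metric space $A$. The payoffs $u_S$ and $u_R$ of the sender (she) and the receiver (he) are continuous on $A\times\Omega$, and are extended bilinearly to mixed actions $f\in\Delta(A)$ and vectors in $\R^\Omega$. Write $\delta_\omega$ for the belief that is certain of $\omega$, and $\K$ for the family of nonempty closed convex subsets of $\Delta(\Omega)$. A receiver with the set of beliefs $P\in\K$ chooses from
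\[
\bar f(P)=\arg\max_{f\in\Delta(A)}\ \min_{p\in P}u_R(f,p).
\]

An \textit{experiment} is a map $\pi:\Omega\to\Delta(M)$, where $M$ is a finite set of messages chosen by the sender. It sends $m$ with probability $\tau_\pi(m)$, leading to the posterior $p^\pi_m$. I identify $\pi$ with the vectors
\[
x_m=\pi(m|\cdot)\,p_0(\cdot)=\tau_\pi(m)\,p_m^\pi,\qquad m\in M.
\]
This identification is linear, and any nonnegative vectors that sum to $p_0$ define an experiment.

A \textit{device} is a nonempty closed convex set $\Pi$ of experiments with $\tau_\pi(m)>0$ for all $\pi\in\Pi$ and $m\in M$. This is the common support requirement in \citet{cheng2021}, with unsent messages deleted. A device is \textit{spanned} by some experiments if it is their convex hull. Message $m$ leaves the receiver with $P_m=\{p_m^\pi:\pi\in\Pi\}\in\K$. With ties broken in the sender's favor, the value of the device is\footnote{\citet{cheng2021} lets the tie-breaking depend on $\pi$ as well. The results hold under that convention too, since every upper bound below evaluates the sender's payoff at an experiment chosen independently of the $f_m$.}
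\[
V(\Pi)=\max_{(f_m)\in\prod_m\bar f(P_m)}\ \min_{\pi\in\Pi}\ \sum_m\tau_\pi(m)\,u_S(f_m,p^\pi_m).
\]

\subsection{The Constrained Concavification}

Two features of a device matter. The first is its \textit{spread},
\[
\kappa(\Pi)=\max\big\{\tau_\pi(m)/\tau_{\pi'}(m): m\in M,\ \pi,\pi'\in\Pi\big\},
\]
which is finite by compactness. The device is \textit{simple} if its spread is one. The second feature is its shape.

\begin{definition}
Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $b\ge0$. A point $c\in K$ is \textbf{$b$-central} in $K$ if for every $x\in K$ there is $y\in K$ with $x+by=(1+b)c$. The \textbf{asymmetry} $\sigma(K)$ is the least $b$ for which $K$ has a $b$-central point.
\end{definition}

Singletons have asymmetry zero. Every other set has asymmetry at least one, with equality exactly when it is centrally symmetric. The Minkowski--Radon inequality says that the centroid of a $d$-dimensional compact convex set is $d$-central, so $\sigma(K)\le\dim K$. See \citet{grunbaum1963} for these facts.

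Define
\begin{align*}
v(p)&=\max\{u_S(f,p): P\in\K,\ f\in\bar f(P),\ p\in P\},\\
v_b(p)&=\max\{u_S(f,p): P\in\K,\ f\in\bar f(P),\ p\text{ is $b$-central in }P\},
\end{align*}
and let $\hat v$ and $\hat v_b$ be the concave closures. The function $v$ is the one in \citet{cheng2021}, while $\hat v_0(p_0)$ is the value of Bayesian persuasion. Clearly $v_0\le v_b\le v$.

\begin{theorem}\label{value}
Every device with $\sigma(\Pi)\kappa(\Pi)\le b$ has $V(\Pi)\le\hat v_b(p_0)$. Moreover, fix an integer $d\ge1$ and a real number $k\ge1$. Among devices with spread at most $k$, the maximal value is $\hat v_{dk}(p_0)$ under each of the following restrictions:
\begin{enumerate}[(i)]
\item the device has asymmetry at most $d$;
\item the device has dimension at most $d$;
\item the device is spanned by at most $d+1$ experiments.
\end{enumerate}
In each case the maximum is attained with at most $(d+1)n$ messages.
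\end{theorem}

Thus a simple device with $d+1$ experiments is exactly as useful as two experiments with spread $d$. Also, a centrally symmetric device, such as a ball of experiments of any dimension, does no better than the best two experiments under the same bound on the spread.

\subsection{The Lower Bounds}

The main result measures the gap between $\hat v_b$ and $\hat v$. For $b\ge1$, let
\[
\lambda=\frac{b\rho}{b\rho+1}\quad\text{if }n\ge3,\qquad\qquad
\lambda=\frac{b\rho}{b\rho+1-\rho}\quad\text{if }n=2.
\]

\begin{theorem}\label{share}
Fix any full-support prior $p_0$ and any $b\ge1$. Over all games with $u_S\ge0$ and $\hat v(p_0)>0$,
\[
\inf\ \frac{\hat v_b(p_0)}{\hat v(p_0)}=\lambda.
\]
The infimum is the same over games with at most four actions.
\end{theorem}

Adding a constant makes any $u_S$ nonnegative, and $\lambda\to1$ as $b\to\infty$. So in every game, $\hat v(p_0)$ is the supremum of $V$ over simple devices as well as over all devices. The price of simplicity is paid in experiments and messages.

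\begin{corollary}\label{count}
Fix $p_0$ with $n\ge3$ and fix $\varepsilon\in(0,1/2]$. Suppose the sender must obtain at least $(1-\varepsilon)\hat v(p_0)$ with a simple device in every game with $u_S\ge0$.
\begin{enumerate}[(i)]
\item The worst-case number of spanning experiments she needs is exactly
$L=1+\big\lceil\frac{1-\varepsilon}{\varepsilon\rho}\big\rceil$.
\item The worst-case number of messages she needs is between $L$ and $n+\big\lceil\frac{2}{\varepsilon\rho}\big\rceil$.
\end{enumerate}
\end{corollary}

By contrast, $n$ messages always attain the value of Bayesian persuasion. The two problems also differ computationally.

\begin{theorem}\label{hard}
Fix a rational $b\ge1$. Given a finite game with rational payoff tables and a uniform prior, it is NP-hard to decide whether $\hat v_b(p_0)>\hat v_0(p_0)$. In particular, it is NP-hard to decide whether some simple device spanned by two experiments beats Bayesian persuasion.
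\end{theorem}

\section{The Construction}\label{construction}

\subsection{The Receiver's Response}

Call a triple $(f,q,z)\in\Delta(A)\times\Delta(\Omega)^2$ \textit{admissible} if $f$ maximizes $u_R(\cdot,q)$ and $u_R(f,z)\ge u_R(f,q)$. Here $q$ is the pessimistic belief that justifies $f$, and $z$ is another belief that the receiver can entertain without changing his choice.

\begin{lemma}\label{triples}
Let $P\in\K$.
\begin{enumerate}[(i)]
\item There is $q\in P$ such that $(f,q,z)$ is admissible for all $f\in\bar f(P)$ and $z\in P$.
\item If $q\in P$ and $(f,q,z)$ is admissible for all $z\in P$, then $f\in\bar f(P)$. In particular, every admissible triple satisfies $f\in\bar f([q,z])$.
\end{enumerate}
Consequently, for $b=0$ and for $b\ge1$,
\begin{align}
v(p)&=\max\{u_S(f,p):(f,q,p)\text{ is admissible}\},\label{vform}\\
v_b(p)&=\max\{u_S(f,p):(f,q,z)\text{ is admissible and }q+bz=(1+b)p\}.\label{vbform}
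\end{align}
\end{lemma}

\begin{proof}
For (i), let $q$ minimize $\max_g u_R(g,\cdot)$ over $P$. By the minimax theorem for continuous bilinear functions on compact convex sets \citep{sion1958}, all $f\in\bar f(P)$ and $z\in P$ satisfy
\[
u_R(f,z)\ge\min_{p\in P}u_R(f,p)=\max_g u_R(g,q)\ge u_R(f,q).
\]
Taking $z=q$ shows that $f$ is optimal at $q$. For (ii), every $g\in\Delta(A)$ satisfies
\[
\min_{p\in P}u_R(g,p)\le u_R(g,q)\le u_R(f,q)=\min_{p\in P}u_R(f,p).
\]

Part (i) gives ``$\le$'' in \eqref{vform} and \eqref{vbform}. For ``$\ge$'', take $P=[q,p]$ in \eqref{vform}. In \eqref{vbform}, take $P=\{q\}$ if $b=0$ and $P=[q,z]$ if $b\ge1$. In the last case $p$ is $b$-central in $P$, because $x=q+t(z-q)$ is matched by $y=z-(t/b)(z-q)\in P$.
\end{proof}

The admissible triples form a compact set, so the maxima exist and the functions are upper semicontinuous. By the usual Carath\'eodory argument, their concave closures are attained by splitting $p_0$ into at most $n$ posteriors. In particular, there are at most $n$ admissible triples $(f_j,q_j,z_j)$ and weights $\tau_j>0$ with
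\begin{equation}\label{optimal}
\sum_j\tau_jz_j=p_0,\qquad\sum_j\tau_ju_S(f_j,z_j)=\hat v(p_0).
\end{equation}

\subsection{Central Verifying Selections}

For $0\le b'<b$, note that
\begin{equation}\label{monotone}
x+b'y=(1+b')c\quad\Longrightarrow\quad x+b\Big(\frac{b'}{b}y+\frac{b-b'}{b}c\Big)=(1+b)c.
\end{equation}
So a $b'$-central point is also $b$-central. The next lemma says that Bayes' rule preserves centrality up to a factor equal to the spread.

\begin{lemma}\label{central}
If $\bar\pi$ is $s$-central in a device $\Pi$ and $b\ge s\kappa(\Pi)$, then $p_m^{\bar\pi}$ is $b$-central in $P_m$ for every $m$.
\end{lemma}

\begin{proof}
Take any point $p_m^\pi$ of $P_m$, and choose $\pi'\in\Pi$ with $\pi+s\pi'=(1+s)\bar\pi$. Then
\[
\tau_\pi(m)\,p_m^\pi+s\,\tau_{\pi'}(m)\,p_m^{\pi'}=(1+s)\,\tau_{\bar\pi}(m)\,p_m^{\bar\pi}.
\]
Divide by $\tau_\pi(m)$ and put $b'=s\,\tau_{\pi'}(m)/\tau_\pi(m)\le b$. Since posteriors sum to one, the result is $p_m^\pi+b'p_m^{\pi'}=(1+b')p_m^{\bar\pi}$. Now use \eqref{monotone} and the convexity of $P_m$.
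\end{proof}

Let $\mu$ be a finitely supported distribution on $\K$. A device \textit{induces} $\mu$ if $\sum_{m:P_m=P}\tau_\pi(m)=\mu(P)$ for all $\pi\in\Pi$ and $P\in\K$. Following \citet{cheng2021}, a \textit{verifying selection} picks $\varphi(P)\in P$ for each $P$ in the support of $\mu$ so that $\sum_P\mu(P)\varphi(P)=p_0$. The distribution is \textit{verifiably Bayes plausible} if it has such a selection.

\begin{proposition}\label{induce}
Fix an integer $d\ge1$ and $k\ge1$. A finitely supported $\mu$ is induced by a device with asymmetry at most $d$ and spread at most $k$ if and only if it has a verifying selection such that each $\varphi(P)$ is $dk$-central in $P$.
\end{proposition}

\begin{proof}
Given such a device, let $\bar\pi$ be $d$-central in it and put
\[
\varphi(P)=\frac1{\mu(P)}\sum_{m:P_m=P}\tau_{\bar\pi}(m)\,p_m^{\bar\pi}.
\]
This is a verifying selection. The $dk$-central points of $P$ form a convex set, so $\varphi(P)$ is one of them by Lemma \ref{central}.

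Conversely, given $\varphi$, use the messages $(P,i)$ for $i=0,\dots,d$, and put $t_P=\mu(P)/(1+dk)$. Let $\Pi$ consist of all arrays satisfying
\[
x_{P,i}\in\{tp:t_P\le t\le kt_P,\ p\in P\},\qquad\sum_{i=0}^dx_{P,i}=\mu(P)\varphi(P)
\]
for all $P$ and $i$. This is a closed convex set of experiments with spread at most $k$. For $q\in P$, choose $z\in P$ with $q+dkz=(1+dk)\varphi(P)$. The block $(t_Pq,kt_Pz,\dots,kt_Pz)$ and its permutations satisfy the constraints for $P$. Hence $\Pi$ is nonempty, the set of posteriors at $(P,i)$ is exactly $P$, and $\Pi$ induces $\mu$.

Finally, $\Pi$ is invariant under cyclic shifts of $i$. The $d+1$ shifts of any member average to the same array, $\bar x_{P,i}=\mu(P)\varphi(P)/(d+1)$. Matching each member with the average of its other $d$ shifts shows that $\bar x$ is $d$-central.
\end{proof}

A point is $b$-central for some $b$ exactly when it lies in the relative interior. So a finitely supported $\mu$ can be induced if and only if it has a verifying selection in the relative interiors of its sets, and then a simple device induces it.\footnote{Lemma 3.4 of \citet{cheng2021} confines simple devices to a smaller class of distributions. It applies when distinct messages have distinct sets of posteriors, which is not so here.} For instance, the point mass on a nondegenerate segment with endpoint $p_0$ is verifiably Bayes plausible, but no device induces it.

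\subsection{Value of Constrained Persuasion}

\begin{proof}[Proof of Theorem \ref{value}]
Suppose $\sigma(\Pi)\kappa(\Pi)\le b$, and let $\bar\pi$ be $\sigma(\Pi)$-central in $\Pi$. The sender's worst-case payoff is at most her payoff under $\bar\pi$. By Lemma \ref{central},
\[
V(\Pi)\le\sum_m\tau_{\bar\pi}(m)\,v_b(p_m^{\bar\pi})\le\hat v_b(p_0).
\]

Restriction (iii) implies (ii), which implies (i). It remains to attain the bound under (iii). Let $b=dk$. By \eqref{vbform}, there are at most $n$ admissible triples $(f_j,q_j,z_j)$ and numbers $t_j>0$ with
\[
\sum_jt_j(q_j+bz_j)=p_0,\qquad\sum_jt_j\,u_S(f_j,q_j+bz_j)=\hat v_b(p_0).
\]
Use the messages $(j,i)$ for $i=0,\dots,d$. For $l=0,\dots,d$, let the experiment $\pi_l$ have $x_{j,l}=t_jq_j$, and $x_{j,i}=kt_jz_j$ for $i\ne l$. The device spanned by $\pi_0,\dots,\pi_d$ has spread at most $k$. Its set of posteriors at $(j,i)$ is $[q_j,z_j]$, so $f_j$ is optimal there. Every member has $\sum_ix_{j,i}=t_j(q_j+bz_j)$ and therefore pays the sender $\hat v_b(p_0)$.
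\end{proof}

\subsection{A Game without an Optimal Device}

Every device has finite asymmetry and finite spread. So none is optimal when $\hat v_b(p_0)<\hat v(p_0)$ for all $b$. This can happen with two actions and a sender who does not care about the state.

Let $\Omega=\{1,2,3\}$ and $p_0=(1/5,3/5,1/5)$. The receiver gets $(3,-1,-3)$ from approving and $(2,0,-2)$ from rejecting. The sender gets one from approval and zero otherwise.

Consider an admissible triple in which $f$ approves with probability $t>0$. Approval is optimal at $q$, so $q(1)\ge1/2$ and $u_R(f,q)\ge0$. Then
\[
0\le u_R(f,z)\le(2+t)z(1)-t(1-z(1)),
\]
which gives $z(1)\ge t/4$ and $q(1)+bz(1)\ge t(2+b)/4$. Hence $v(p)\le4p(1)$ and $v_b(p)\le4p(1)(1+b)/(2+b)$.

On the other hand, approval is admissible with $q=(1/2,0,1/2)$ and $z=(1/4,3/4,0)$. The vectors $\frac45z$ and $\frac{4}{5(2+b)}(q+bz)$ are both at most $p_0$ in every coordinate, so each is part of a splitting of $p_0$. It follows that, for $b=0$ and $b\ge1$,
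\[
\hat v_b(p_0)=\frac45\cdot\frac{1+b}{2+b}<\frac45=\hat v(p_0).
\]
Bayesian persuasion yields $2/5$, and the best centrally symmetric simple device yields $8/15$. No device yields $4/5$.

\section{The Worst-Case Games}\label{worst}

\subsection{The Sharp Share}

The guarantee comes from reserving enough of the prior to generate the pessimistic beliefs.

\begin{lemma}\label{guarantee}
If $u_S\ge0$ and $b\ge1$, then $\hat v_b(p_0)\ge\lambda\hat v(p_0)$.
\end{lemma}

\begin{proof}
Start from admissible triples satisfying \eqref{optimal}. It suffices to find $t_j\ge0$ such that the vectors $y_j=t_j(q_j+bz_j)$ satisfy, in every coordinate,
\begin{equation}\label{cover}
y_j\ge\tau_jz_j\qquad\text{and}\qquad\lambda\sum_jy_j\le p_0.
\end{equation}
Indeed, split $p_0$ into the vectors $\lambda y_j$ and a remainder. By \eqref{vbform} and $u_S\ge0$, this gives $\hat v_b(p_0)\ge\lambda\sum_ju_S(f_j,y_j)\ge\lambda\hat v(p_0)$.

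For $n\ge3$, take $t_j=\tau_j/b$. Every belief is at most $p_0/\rho$ in each coordinate, so
\[
\sum_jy_j=p_0+\frac1b\sum_j\tau_jq_j\le\Big(1+\frac1{b\rho}\Big)p_0=\frac{p_0}{\lambda}.
\]

For $n=2$, first refine the splitting. If $z_j\ne q_j$, then $z_j=(1-\alpha)q_j+\alpha\delta_\omega$ for some $\omega$ and $\alpha\in(0,1]$. The triples $(f_j,q_j,q_j)$ and $(f_j,q_j,\delta_\omega)$ are admissible. Substituting them, with weights $(1-\alpha)\tau_j$ and $\alpha\tau_j$, preserves \eqref{optimal}. So assume that each $z_j$ equals $q_j$ or is degenerate.

If $z_j=q_j$, take $t_j=\tau_j/(1+b)$, so that $y_j=\tau_jz_j$. Otherwise $z_j=\delta_\omega$, and I take $t_j=\tau_j/(b+q_j(\omega))$. Then $y_j$ equals $\tau_j$ in state $\omega$ and is at most $\tau_j/b$ in the other state. The weights of the triples with $z_j=\delta_\omega$ sum to at most $p_0(\omega)$. Hence in each state,
\[
\sum_jy_j(\omega)\le p_0(\omega)+\frac{1-p_0(\omega)}{b}\le\frac{p_0(\omega)}{\lambda},
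\]
and \eqref{cover} holds.
\end{proof}

In the matching games, the pessimistic beliefs must be concentrated on the least likely state. That state is also the one the sender can least afford to spend on them.

\begin{proof}[Proof of Theorem \ref{share}]
By Lemma \ref{guarantee}, it remains to construct games whose ratios approach $\lambda$. Let state $0$ have prior probability $\rho$.

\medskip
\noindent\textit{Two states.} Let $\Omega=\{0,1\}$ and take two actions with
\[
u_R(a,\cdot)=(0,0),\quad u_R(a',\cdot)=(0,1),\quad u_S(a,\cdot)=(0,1/b),\quad u_S(a',\cdot)=(1,0).
\]
The triples $(a',\delta_0,\delta_0)$ and $(a,\delta_0,\delta_1)$ are admissible, so $\hat v(p_0)\ge\rho+(1-\rho)/b=\rho/\lambda$.

Now let $(f,q,z)$ be admissible and $p=(q+bz)/(1+b)$. If $f(a)>0$, then $q=\delta_0$, so $u_S(a,p)=p(1)/b\le p(0)$. In any case $u_S(a',p)=p(0)$. Thus $v_b(p)\le p(0)$ for all $p$, and $\hat v_b(p_0)\le\rho$.

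\medskip
\noindent\textit{Three or more states.} Pick another state $1$, with prior probability $\rho_1$. Give all remaining states identical payoffs, and write $p(2)$ for their total probability. Vectors below list the coordinates $0,1,2$. For $\eta\in(0,1)$, put
\[
r=\Big(\rho_1,\,-\rho,\,-\rho_1\frac{1-\eta}{\eta}\Big),\qquad
h=\eta\,(-\eta,\,1-\eta,\,1-\eta),\qquad
s=\frac1b\Big(1+\frac{(1+b)\rho}{\rho_1}\Big).
\]
Every belief $p$ satisfies $h\cdot p=\eta(1-\eta-p(0))\le\eta$. The payoffs are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $a_1$ & $a_2$ & $a_3$ & $a_4$\\
\midrule
Receiver & $r$ & $0$ & $r+h$ & $h$\\
Sender & $(0,s,0)$ & $(0,0,1/b)$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

At $q^*=(1-\eta,0,\eta)$, every action pays the receiver zero. Let $z'$ be the prior conditional on $\{0,1\}$, and $z''$ the prior conditional on the remaining states. Since $r\cdot z'=0$, both $(a_1,q^*,z')$ and $(a_2,q^*,z'')$ are admissible. Therefore
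\[
\hat v(p_0)\ge s\rho_1+\frac{1-\rho-\rho_1}{b}=\rho+\frac1b=\frac\rho\lambda.
\]

To bound $v_b$, let $(f,q,z)$ be admissible and write $f_i=f(a_i)$. If $f_1+f_2=0$, the sender gets zero. Otherwise $a_1$ or $a_2$ is optimal at $q$, and comparison with $a_3$ or $a_4$ gives $h\cdot q\le0$. As $s\ge1/b$,
\begin{equation}\label{qpart}
q(0)\ge1-\eta\qquad\text{and}\qquad u_S(f,q)\le s\eta.
\end{equation}
Next, $u_R(f,z)\ge u_R(f,q)\ge u_R(a_2,q)=0$, so $(f_1+f_3)\,r\cdot z\ge-\eta$. Whatever the sign of $r\cdot z$, it follows that $f_1\,r\cdot z\ge-\eta$. Hence $f_1\rho z(1)\le\rho_1z(0)+\eta$, and
\begin{equation}\label{zpart}
b\,u_S(f,z)=f_1z(1)+f_2z(2)+\frac{1+b}{\rho_1}f_1\rho z(1)\le1+bz(0)+\frac{(1+b)\eta}{\rho_1}.
\end{equation}
Combining \eqref{qpart} and \eqref{zpart},
\[
u_S(f,q+bz)\le q(0)+bz(0)+\Big(1+s+\frac{1+b}{\rho_1}\Big)\eta.
\]
So $v_b(p)\le p(0)+(1+s+1/\rho_1)\eta$ for all $p$. This bound is affine in $p$, which gives $\hat v_b(p_0)\le\rho+(1+s+1/\rho_1)\eta$. Since $s$ does not depend on $\eta$, letting $\eta\to0$ completes the proof.
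\end{proof}

\subsection{Counting Experiments and Messages}

\begin{proof}[Proof of Corollary \ref{count}]
By Theorems \ref{value} and \ref{share}, $d+1\ge2$ experiments suffice in every game if and only if $d\rho/(1+d\rho)\ge1-\varepsilon$, that is, $d+1\ge L$. Since $L>2$, a single experiment does not suffice either. This proves (i).

For the lower bound in (ii), take a simple device $\Pi$. For each message $m$, choose an experiment in $\Pi$ whose posterior at $m$ is the point of $P_m$ given by Lemma \ref{triples}(i). These experiments span a simple device $\Pi'\subseteq\Pi$. By Lemma \ref{triples}(ii), every $f\in\bar f(P_m)$ remains optimal at $m$ under $\Pi'$, so $V(\Pi')\ge V(\Pi)$. Thus $|M|$ messages achieve no more than $|M|$ experiments, and (i) applies.

For the upper bound, start from \eqref{optimal}. Let $N=\lceil2/(\varepsilon\rho)\rceil$ and $\theta=N\rho/(1+N\rho)$. For each $j$, create a group of $\lceil N\tau_j\rceil$ messages, each sent with probability
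\[
t_j=\frac{\theta\tau_j}{\lceil N\tau_j\rceil}\le\frac\theta N=(1-\theta)\rho.
\]
Add a residual message with probability $1-\theta$. There are at most $N+n$ messages in all.

Let $\pi_0$ assign the vector $t_jz_j$ to each message of group $j$, and $(1-\theta)p_0$ to the residual message. For $m$ in group $j$, obtain $\pi_m$ from $\pi_0$ by assigning $t_jq_j$ to $m$ and
\[
(1-\theta)p_0+t_j(z_j-q_j)\ge0
\]
to the residual message. These experiments span a simple device. Its set of posteriors at each message of group $j$ is $[q_j,z_j]$, so $f_j$ is optimal there.

Because $\rho z_j\le p_0$ and $u_S\ge0$, we have $\rho\,u_S(f_j,z_j)\le\hat v(p_0)$. Whatever the receiver does at the residual message, each spanning experiment therefore pays the sender at least
\[
\theta\hat v(p_0)-\max_jt_ju_S(f_j,z_j)\ge(2\theta-1)\hat v(p_0)=\Big(1-\frac2{1+N\rho}\Big)\hat v(p_0)\ge(1-\varepsilon)\hat v(p_0).\qedhere
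\]
\end{proof}

\subsection{Computational Hardness}

The reduction is from 3-SAT. Its first step compares a linear function with the square of another on a polytope, as in \citet{pv1991} and \citet{matsui1996}. I prove the version needed here.

\begin{lemma}\label{encode}
From a 3-SAT formula one can compute, in polynomial time, a finite set $W$, rational vectors $X,Y,h_1,\dots,h_J\in\R^W$ and a rational $\gamma\in(0,1)$ with the following properties. On the polytope $Q=\{q\in\Delta(W):h_l\cdot q\le0\text{ for all }l\}$ one has $3/4\le X\cdot q\le1$, and
\begin{enumerate}[(i)]
\item if the formula is satisfiable, then $Y\cdot q=(X\cdot q)^2$ for some $q\in Q$;
\item if it is not, then $Y\cdot q\ge(X\cdot q+\gamma)^2$ for all $q\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the formula have $\ell-1$ variables. Take real variables $\xi_j,g_j\in[0,1]$ for $j=1,\dots,\ell$. Define affine functions of them by $x_0=y_0=0$ and
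\[
x_j=\frac{x_{j-1}+3\xi_j}{4},\qquad y_j=\frac{y_{j-1}+6g_j+9\xi_j}{16}.
\]
Impose $\xi_\ell=1$, and $g_j\ge x_{j-1}+\xi_j-1$ for all $j$. Also require the literals of each clause, valued as $\xi_j$ or $1-\xi_j$, to sum to at least one. Then $x_j\in[0,1]$ and $x_\ell\ge3/4$. Expanding the square gives
\begin{equation}\label{recursion}
16(y_j-x_j^2)=(y_{j-1}-x_{j-1}^2)+6(g_j-x_{j-1}\xi_j)+9\xi_j(1-\xi_j).
\end{equation}
A satisfying assignment, with $g_j=x_{j-1}\xi_j$, is feasible and has $y_\ell=x_\ell^2$.

At any feasible point,
\[
x_{j-1}\xi_j-g_j\le\min\{x_{j-1}\xi_j,\ (1-x_{j-1})(1-\xi_j)\}\le\xi_j(1-\xi_j).
\]
For the last inequality, use the first term if $x_{j-1}\le1-\xi_j$ and the second otherwise. Iterating \eqref{recursion} now gives $y_\ell-x_\ell^2\ge3\cdot16^{-\ell}\sum_j\xi_j(1-\xi_j)$.

Each clause has a literal of value at least $1/3$. So if no $\xi_j$ lies in $[1/3,2/3]$, rounding yields a satisfying assignment. For an unsatisfiable formula, therefore, $y_\ell-x_\ell^2\ge\frac23\,16^{-\ell}$. With $\gamma=16^{-\ell}/5$, this implies $y_\ell\ge x_\ell^2+3\gamma\ge(x_\ell+\gamma)^2$.

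Finally, let $W=\{0,1,\dots,2\ell\}$, and substitute $\xi_j=2\ell\,q(j)$ and $g_j=2\ell\,q(\ell+j)$. Every point of the cube $[0,1]^{2\ell}$ comes from some $q\in\Delta(W)$, and affine functions on $\Delta(W)$ are linear. Let the $h_l$ express all the constraints, including the bounds on $\xi_j$ and $g_j$. Let $X$ and $Y$ express $x_\ell$ and $y_\ell$. All coefficients have polynomially many digits.
\end{proof}

The second step produces the square from the receiver's hedging. His payoff at $z$ will be the product of a mixing probability and the probability of a state, while the sender pays for their sum.

\begin{proof}[Proof of Theorem \ref{hard}]
Take the data of Lemma \ref{encode} and set $h_0=0$. Let $H$ be the largest of $2$ and the absolute values of the entries of $X$ and of $Y+h_l$ for $l=0,\dots,J$. Put $C=64H+1$. The states are $W\cup\{\omega_0,\omega_1\}$, and the prior is uniform. The actions and payoffs are as follows, where $j\in\{0,1\}$.
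\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Receiver} & \multicolumn{2}{c}{Sender}\\
Action & $\omega\in W$ & $\omega_j$ & $\omega\in W$ & $\omega_j$\\
\midrule
$a_i$, $i=0,1$ & $Y(\omega)$ & $ij$ & $2X(\omega)+2\gamma-C$ & $(C-i-j)/b$\\
$c_l$, $l=0,\dots,J$ & $Y(\omega)+h_l(\omega)$ & $0$ & $0$ & $0$\\
$e$ & $Y(\omega)$ & $2$ & $-C$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textit{The Bayesian value is zero.} Comparison with $e$ and the $c_l$ shows that $a_i$ is optimal at a belief $q$ if and only if $q\in Q$. The sender's payoff from $a_i$ is negative on $W$, and her payoff from any other action is never positive. So $v_0\le0$. In each state of $W$ some $c_l$ is optimal, and in $\omega_0$ and $\omega_1$ the action $e$ is optimal. So $v_0(\delta_\omega)=0$ for every state, and $\hat v_0(p_0)=0$.

\medskip
\noindent\textit{Satisfiable formulas.} Take $q$ from Lemma \ref{encode}(i) and let $x=X\cdot q$. Let $f$ play $a_1$ with probability $x$ and $a_0$ otherwise, and let $z=x\delta_{\omega_1}+(1-x)\delta_{\omega_0}$. Then $u_R(f,z)=x^2=u_R(f,q)$, so $(f,q,z)$ is admissible. Moreover,
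\[
u_S(f,q+bz)=(2x+2\gamma-C)+(C-2x)=2\gamma>0.
\]
Thus $v_b(p)>0$ at $p=(q+bz)/(1+b)$. Splitting $p_0$ into $p$, with weight $\rho$, and degenerate beliefs gives $\hat v_b(p_0)>0$.

\medskip
\noindent\textit{Unsatisfiable formulas.} Let $(f,q,z)$ be admissible, write $G(\cdot)=u_S(\cdot,q+bz)$, and suppose $G(f)>0$. Then some $a_i$ in the support of $f$ has $G(a_i)>0$, and so $q\in Q$. Put
\[
x=X\cdot q+\gamma\in[3/4,2],\qquad t=z(\omega_1),\qquad\zeta=z(W).
\]
Admissibility and Lemma \ref{encode}(ii) give
\begin{equation}\label{floor}
u_R(f,z)\ge u_R(f,q)=Y\cdot q\ge x^2.
\end{equation}
Dropping the nonpositive contribution of $W$ to $u_S(a_i,z)$, we have for both values of $i$
\[
G(a_i)\le(2x-C)+(1-\zeta)(C-i)-t\le2x-i-t-64H\zeta.
\]
One of the $G(a_i)$ is positive, so $H\zeta<1/16$.

Let $\alpha=\max\{t,1/4\}$. I claim that every action $a$ satisfies
\begin{equation}\label{multiplier}
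\alpha G(a)+u_R(a,z)\le x^2.
\end{equation}
For $a=c_l$, the left side is at most $H\zeta<1/16$. For $a=e$, it is at most $-C/4+H<0$. For $a=a_i$, we have $u_R(a_i,z)\le it+H\zeta$, so the left side is at most
\[
\alpha(2x-t)-i(\alpha-t)-(64\alpha-1)H\zeta\le\alpha(2x-t).
\]
If $\alpha=t$, this is $t(2x-t)\le x^2$. If $\alpha=1/4$, it is at most $x/2\le x^2$. This proves the claim.

Averaging \eqref{multiplier} under $f$ and using \eqref{floor} gives $G(f)\le0$, a contradiction. So $v_b\le0$ and $\hat v_b(p_0)=0$. Hence $\hat v_b(p_0)>\hat v_0(p_0)$ exactly when the formula is satisfiable. The statement about two experiments is the case $d=k=1$ of Theorem \ref{value}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the gain $\hat v_b(p_0)-\hat v_0(p_0)$ therefore cannot be approximated within any multiplicative factor in polynomial time. The gap exhibited by the reduction is exponentially small, so the theorem does not rule out good additive approximations.

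\end{document}
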